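# Non-Asymptotic Convergence of Group Hard Thresholding Algorithms for Block Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study how long exact block descent on the $\ell_{2,0}$ penalized least squares criterion takes to select its support. The Group Hard Thresholding Algorithm (GHTA) of Chonavel, Aïssa-El-Bey and Hajji is known to converge linearly after an unspecified number of sweeps. We show that the block size governs this number. Take $N$ blocks of size at most $d$, and redraw the random order after each nearly neutral support change. For every mixing matrix, and either Gaussian noise or a randomly chosen penalty, the support then changes in at most $N^{2d+O(1)}$ sweeps when $d$ is fixed and the numerical parameters are polynomially bounded. For a random penalty, no update order achieves a smaller exponent than $2d-O(1)$. For unmodified GHTA, we prove convergence without any rank assumption. We also give a bound, valid for all observations, that is optimal in its dependence on the smallest coherence between blocks.

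**Keywords:** group sparsity, block coordinate relaxation, $\ell_{2,0}$ regularization, support identification, smoothed analysis.

## 1. Introduction

The $\ell_{2,0}$ penalty selects groups of variables without shrinking them, and it can be minimized exactly over one block at a time by hard thresholding. The resulting descent is hard to analyze, because a block can jump in or out of the support while the criterion barely decreases.

A first family of methods avoids this difficulty by damping the update. Patrascu and Necoara [2] use strict upper approximations of the loss in random coordinate descent. Hazimeh, Mazumder and Radchenko [3] use conservative steps for the group problem. Under a possibly restricted strong convexity assumption, they prove finite support stabilization and a linear rate. Damping enlarges the set of fixed points; see [2, 3, 4] for hierarchies of optimality conditions. A second family relies on small coherence and on a sparse ground truth, like the active set method of [5].

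A third family keeps exact updates. For scalar blocks, Hazimeh and Mazumder [6] prove convergence with additional spacer steps and linear independence assumptions. The work closest to ours is that of Chonavel, Aïssa-El-Bey and Hajji [1], whose GHTA visits the blocks in a new random order at each sweep. Theorems 4 and 5 of [1] state that GHTA converges to a fixed point, linearly after some index $k_0$. The proof uses coercivity, hence an injective matrix, and excludes a null set of observations. Neither [1] nor [3, 6] bounds $k_0$.

Our contributions are the following.

**(i)** GHTA converges for every matrix and every observation, for all but finitely many penalties (Theorem 4).

**(ii)** Let $\nu$ be the least cosine of a principal angle between two blocks. For all observations and penalties $\alpha$, GHTA changes its support in at most $3+8N^2\mathcal L(\boldsymbol w^0)/(\alpha\nu^2)$ sweeps on average, where $\mathcal L(\boldsymbol w^0)$ is the initial criterion (Theorem 5).

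**(iii)** Our main result covers all matrices and block sizes. If the permutation is redrawn after nearly neutral support changes, the number of such sweeps is controlled by the distance from $\sqrt\alpha$ to at most $NM^{d-1}$ explicit numbers, where $M$ is the number of columns (Theorem 6). This gives the bound $N^{2d+O(1)}$, which also holds for $k_0$ when the visited submatrices are injective (Theorem 7). It is a smoothed analysis in the sense of [7]. In contrast with the analysis of the Lasso in [8], the matrix is not perturbed, and one random scalar is enough.

**(iv)** The factor $\nu^{-2}$ and, for a random penalty, the exponent $2d+O(1)$ are optimal among all update orders (Theorem 8).

Section 2 formulates the problem and Section 3 studies one block update. Section 4 deals with GHTA and Section 5 with the redrawing rule. Section 6 gives the lower bounds and Section 7 concludes.

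**Notations.** $\|\cdot\|$ is the Euclidean or operator norm. The support $S(\boldsymbol w)$ is the set of nonzero blocks of $\boldsymbol w$. The submatrix $\boldsymbol A_S$ contains the blocks in $S$. The orthogonal projector on its range is $\boldsymbol P_S$, and $\boldsymbol Q_S=\boldsymbol I-\boldsymbol P_S$. We write $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$.

## 2. Problem formulation

Let $\boldsymbol y\in\mathbb R^K$ and $\boldsymbol A=[\boldsymbol A_1,\dots,\boldsymbol A_N]\in\mathbb R^{K\times M}$, with $N\ge2$. Each block has at most $d$ columns and satisfies $\boldsymbol A_n^T\boldsymbol A_n=\boldsymbol I$. Complex data and non-isometric blocks of full rank reduce to this case [1, Sections 2 and 5.1]. For $\alpha>0$ and $\tau=\sqrt\alpha$, the criterion is
$$\mathcal L(\boldsymbol w)=\|\boldsymbol y-\boldsymbol A\boldsymbol w\|^2+\alpha|S(\boldsymbol w)|.$$

### 2.1. Review of GHTA

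Put $\boldsymbol r=\boldsymbol y-\boldsymbol A\boldsymbol w$, $\boldsymbol g_n(\boldsymbol w)=\boldsymbol A_n^T\boldsymbol r$ and $\boldsymbol z_n(\boldsymbol w)=\boldsymbol w_n+\boldsymbol g_n(\boldsymbol w)$. The *update* of block $n$ replaces $\boldsymbol w_n$ by $\boldsymbol z_n$ if $\|\boldsymbol z_n\|>\tau$, and by $\boldsymbol 0$ otherwise. Each sweep of GHTA updates all blocks along an independent uniform permutation. We denote by $\boldsymbol w^k$ the point reached after sweep $k$.

An update that changes the support is a *switch*, and it is either an *entry* or an *exit*. A sweep is *switching* if it contains a switch, and *quiet* otherwise. Let $J$ be the number of switching sweeps, and $k_0$ the index of the last one ($k_0=0$ if $J=0$).

By an *arbitrary order* we mean any rule under which each sweep updates each block at most once, and each quiet sweep updates all blocks.

### 2.2. Scale and conditioning

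Throughout, $\Lambda$ and $\mu\in(0,1]$ are numbers such that
$$\Lambda\ge\max\{\mathcal L(\boldsymbol w^0),\|\boldsymbol y\|^2,\alpha\},\qquad \text{all nonzero singular values of }\boldsymbol A_S\text{ are at least }\mu\text{ when }|S|\le\Lambda/\alpha. \tag{1}$$
Such numbers always exist. Since $\mathcal L$ never increases, every visited support satisfies $|S|\le\Lambda/\alpha$.

When $\boldsymbol A_S$ is injective, $\boldsymbol w^S$ denotes the least squares solution on $S$, with $\boldsymbol w^\emptyset=\boldsymbol 0$. We let $\gamma_0$ be the minimum of $\big|\|\boldsymbol z_n(\boldsymbol w^S)\|-\tau\big|$ over all such $S$ and all $n$.

## 3. Block-wise conditions for a change of support

We start from the standard expression of the decrease.

**Theorem 1.** *The update of block $n$ decreases $\mathcal L$ by*
$$\|\boldsymbol g_n\|^2+(\alpha-\|\boldsymbol z_n\|^2)_+\ \text{ if }n\in S(\boldsymbol w),\qquad(\|\boldsymbol z_n\|^2-\alpha)_+\ \text{ if }n\notin S(\boldsymbol w). \tag{2}$$

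**Proof.** Up to a term independent of $\boldsymbol w_n$, the criterion equals $\|\boldsymbol w_n-\boldsymbol z_n\|^2+\alpha\mathbb 1_{\boldsymbol w_n\ne\boldsymbol 0}$. The update brings this quantity to its minimum $\min(\alpha,\|\boldsymbol z_n\|^2)$. ∎

A switch may thus gain almost nothing. However, if it disturbs another nonzero block, updating that block produces a gain. We now show that both gains can be small only for special thresholds.

Let $W=2\sqrt{M\Lambda}/\mu$, so that $W\ge2\tau$. For a block $n$ and a set $T$ of at most $d-1$ columns outside this block, define the *critical radius*
$$\theta_{n,T}=\min\{\|\boldsymbol A_n^T(\boldsymbol y-\boldsymbol A\boldsymbol c)\|:\ c_j=0\text{ for }j\notin T,\ \|\boldsymbol c\|_1\le W\}.$$
There are at most $NM^{d-1}$ pairs $(n,T)$. We set
$$\gamma=\min_{n,T}|\theta_{n,T}-\tau|,\qquad\varepsilon=\frac{\gamma\tau}{6W}.$$

**Theorem 2.** *Assume $\gamma>0$. Let a switch of block $n$ lead from $\boldsymbol v$ to $\boldsymbol v'$, where $\mathcal L(\boldsymbol v)\le\Lambda$, and $\|\boldsymbol v_n\|>\tau$ in the case of an exit. Let $F=S(\boldsymbol v)\setminus\{n\}$. Then either $\mathcal L(\boldsymbol v)-\mathcal L(\boldsymbol v')>\varepsilon^2$, or some $m\in F$ satisfies*
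$$\max\{\|\boldsymbol g_m(\boldsymbol v)\|,\|\boldsymbol g_m(\boldsymbol v')\|\}>\varepsilon.$$

**Proof.** Suppose that both conclusions fail. Let $\boldsymbol\xi$ be the nonzero vector among $\boldsymbol v_n,\boldsymbol v'_n$, so that $\|\boldsymbol\xi\|>\tau$. Put $\boldsymbol u=\boldsymbol\xi/\|\boldsymbol\xi\|$ and $\boldsymbol z=\boldsymbol z_n(\boldsymbol v)$.

1. **We have $\|\boldsymbol z-\tau\boldsymbol u\|\le2\varepsilon$.** For an entry, $\boldsymbol z=\boldsymbol\xi$ and $\alpha<\|\boldsymbol z\|^2\le\alpha+\varepsilon^2$. For an exit, (2) gives $\|\boldsymbol z-\boldsymbol\xi\|\le\varepsilon$, and $\|\boldsymbol z\|\le\tau$ then gives $\tau<\|\boldsymbol\xi\|\le\tau+\varepsilon$.

2. **The columns of $\boldsymbol A_F$ are nearly orthogonal to the jump.** For $m\in F$, the vectors $\boldsymbol g_m(\boldsymbol v)$ and $\boldsymbol g_m(\boldsymbol v')$ differ by $\pm\boldsymbol A_m^T\boldsymbol A_n\boldsymbol\xi$. Hence, for each column $\boldsymbol a_j$ of $\boldsymbol A_F$, the vector $\boldsymbol p_j=\boldsymbol A_n^T\boldsymbol a_j$ satisfies $|\boldsymbol u^T\boldsymbol p_j|\le2\varepsilon/\tau$.

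3. **At most $d-1$ columns are needed.** The vector $\sum_{m\in F}\boldsymbol A_m\boldsymbol v_m$ equals $\boldsymbol A\boldsymbol v$ or $\boldsymbol A\boldsymbol v'$, so its norm is at most $2\sqrt\Lambda$. By (1) it is a combination $\sum_jc_j\boldsymbol a_j$ of columns of $\boldsymbol A_F$ with $\|\boldsymbol c\|_1\le W$. Then $\boldsymbol z=\boldsymbol A_n^T\boldsymbol y-\sum_jc_j\boldsymbol p_j$.

   We apply Carathéodory's reduction to the projections of the $\boldsymbol p_j$ on $\boldsymbol u^\perp$, a space of dimension at most $d-1$. While the projections with nonzero coefficients are linearly dependent, we move the coefficients along a dependence, without increasing the $\ell_1$ norm, until one of them vanishes. This yields $\boldsymbol c'$, supported in a set $T$ of at most $d-1$ columns of $\boldsymbol A_F$, such that $\|\boldsymbol c'\|_1\le W$ and $\sum_j(c_j-c_j')\boldsymbol p_j$ is parallel to $\boldsymbol u$.

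4. **The radius $\theta_{n,T}$ is too close to $\tau$.** For any $\boldsymbol c''$ admissible in the definition of $\theta_{n,T}$,
$$\boldsymbol A_n^T(\boldsymbol y-\boldsymbol A\boldsymbol c'')=\boldsymbol z+\sum_j(c_j-c_j'')\boldsymbol p_j.$$
By step 2, the last sum has a component of modulus at most $4\varepsilon W/\tau$ along $\boldsymbol u$. Taking the inner product with $\boldsymbol u$ bounds $\theta_{n,T}$ from below, and choosing $\boldsymbol c''=\boldsymbol c'$ bounds it from above. With step 1,
$$|\theta_{n,T}-\tau|\le2\varepsilon+4\varepsilon W/\tau\le5\varepsilon W/\tau<\gamma,$$
which contradicts the definition of $\gamma$. ∎

## 4. Convergence analysis of GHTA

### 4.1. Quiet sweeps

The next result reduces convergence to a bound on $J$. Its first part is the usual Gauss–Seidel argument (see for instance [9]). Let $\lambda=(1+\mu^2/N^2)^{-1/2}$.

**Theorem 3.** *Consider an arbitrary order and assume $J<\infty$.*

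*(a) The iterates converge to a local minimizer $\boldsymbol w^*$ of $\mathcal L$, which also minimizes $\mathcal L$ with respect to each block. For $k\ge k_0$,*
$$\|\boldsymbol A(\boldsymbol w^{k+1}-\boldsymbol w^*)\|\le\lambda\|\boldsymbol A(\boldsymbol w^k-\boldsymbol w^*)\|,\qquad\|\boldsymbol w^k-\boldsymbol w^*\|\le\frac{\sqrt\Lambda}{1-\lambda}\lambda^{k-k_0}.$$

*(b) If $\gamma_0>0$ and $\boldsymbol A_S$ is injective for each visited support, then $\boldsymbol w^*$ is fixed by all updates, and*
$$k_0\le J\Big(2+\frac{4N^2}{\mu^2}\log_+\frac{2\sqrt\Lambda}{\mu\gamma_0}\Big).$$

**Proof.** (a) Consider a quiet sweep with support $S$. Let $\boldsymbol e$ and $\boldsymbol e^+$ be the values of $\boldsymbol P_S\boldsymbol r$ before and after it. The update of $m\in S$ is a step $\boldsymbol h_m$ that cancels $\boldsymbol g_m$ and lowers $\|\boldsymbol P_S\boldsymbol r\|^2$ by $\|\boldsymbol h_m\|^2$. At the end of the sweep we therefore have $\|\boldsymbol g_m\|\le\sum_l\|\boldsymbol h_l\|$, and
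$$\mu^2\|\boldsymbol e^+\|^2\le\sum_{m\in S}\|\boldsymbol g_m\|^2\le N^2\sum_l\|\boldsymbol h_l\|^2=N^2(\|\boldsymbol e\|^2-\|\boldsymbol e^+\|^2).$$
Thus $\|\boldsymbol e^+\|\le\lambda\|\boldsymbol e\|$, and the sweep moves $\boldsymbol w$ by at most $\|\boldsymbol e\|$. Since $\|\boldsymbol r\|\le\sqrt\Lambda$, this gives convergence, including for the intermediate iterates, and both estimates.

At the limit, $\boldsymbol g_m=\boldsymbol 0$ and $\|\boldsymbol w_m^*\|\ge\tau$ on the final support, while $\|\boldsymbol z_n\|\le\tau$ outside it. This is block-wise minimality. Moreover, $\boldsymbol w^*$ solves the least squares problem on its support, and a nearby point with another support pays at least $\alpha$ more in penalty. So $\boldsymbol w^*$ is a local minimizer.

(b) After $j$ consecutive quiet sweeps with support $S$, and until the next switch, every $n$ satisfies
$$\|\boldsymbol z_n(\boldsymbol w)-\boldsymbol z_n(\boldsymbol w^S)\|\le\frac2\mu\|\boldsymbol P_S\boldsymbol r\|\le\frac{2\sqrt\Lambda}\mu e^{-j\mu^2/(4N^2)}.$$
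Take the least $j\ge1$ that makes the right side smaller than $\gamma_0$. From then on, every threshold test has the same outcome as at $\boldsymbol w^S$. Either the next sweep is switching, or $\boldsymbol w^S$ is a fixed point and all later sweeps are quiet. Hence $k_0\le(j+1)J$. ∎

### 4.2. Arbitrary mixing matrices

Let $\mathcal L_S=\|\boldsymbol Q_S\boldsymbol y\|^2+\alpha|S|$. We call $\alpha$ *exceptional* if $\gamma_0=0$, if $\alpha=\|\boldsymbol A_n^T\boldsymbol Q_S\boldsymbol y\|^2$ for some $n\notin S$, or if $\mathcal L_S=\mathcal L_{S'}$ for some $S'\subsetneq S$. Each condition equates $\alpha$ to one of finitely many quadratic forms in $\boldsymbol y$. So each $\boldsymbol y$ has finitely many exceptional penalties, and each $\alpha>0$ is exceptional only for a null set of observations.

**Theorem 4.** *For any $\boldsymbol A$, $\boldsymbol y$, $\boldsymbol w^0$ and any non-exceptional $\alpha$, GHTA satisfies $\mathbb EJ<\infty$. In particular, Theorem 3 applies almost surely.*

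**Proof.** We claim that some $c>0$ has the following property: if $\mathcal L(\boldsymbol w)\le\Lambda$ and some sweep from $\boldsymbol w$ is switching, then some pair of consecutive sweeps from $\boldsymbol w$ decreases $\mathcal L$ by at least $c$. Each pair has probability $(N!)^{-2}$, so summing the expected decreases gives $\mathbb EJ\le2(N!)^2\Lambda/c$.

Suppose that all pairs decrease $\mathcal L$ by less than $c$, and let $S=S(\boldsymbol w)$. Any block can come first, so (1) and (2) give $\|\boldsymbol P_S\boldsymbol r\|^2\le c':=Nc/\mu^2$. This bound persists until the first switch. If that switch were an entry of block $n$, we would have
$$\alpha<\|\boldsymbol A_n^T\boldsymbol r\|^2<\alpha+c,\qquad\|\boldsymbol A_n^T\boldsymbol r-\boldsymbol A_n^T\boldsymbol Q_S\boldsymbol y\|^2\le c'.$$
For small $c$ this is impossible, whatever $n$ and $S$. So a first switch is always an exit.

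Now take a switching permutation and move all blocks outside $S$ to its front. Their updates do nothing, the same exit occurs, and the sweep ends with a support $S'\subsetneq S$. By considering the second sweep, the new residual satisfies $\|\boldsymbol P_{S'}\boldsymbol r'\|^2\le c'$. Since $\mathcal L=\mathcal L_S+\|\boldsymbol P_S\boldsymbol r\|^2$ at any point with support $S$, we get $|\mathcal L_S-\mathcal L_{S'}|\le c+c'$. This too is impossible for small $c$. ∎

### 4.3. A bound for all observations and penalties

Define the *minimal coherence*
$$\nu=\min_{m\ne n}\ \min_{\|\boldsymbol u\|=1}\|\boldsymbol A_m^T\boldsymbol A_n\boldsymbol u\|.$$
The condition $\nu>0$ requires equal block sizes and is then generic, even when $K<M$. For the normalized sensor selection blocks $\boldsymbol I\otimes\boldsymbol D_n/\|\boldsymbol D_n\|$ of [1, Section 6.2], $\nu$ is the least modulus of the correlation between two vectors $\boldsymbol D_n$.

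**Theorem 5.** *If $\nu>0$, then for all $\boldsymbol y$, $\alpha$ and $\boldsymbol w^0$, GHTA satisfies*
$$\mathbb EJ\le3+\frac{8N^2\mathcal L(\boldsymbol w^0)}{\alpha\nu^2}.$$

**Proof.** An entry strictly decreases $\mathcal L$, so the run never returns to $\boldsymbol 0$ after leaving it. Call a switching sweep *proper* if it is not the first sweep and its first switch neither starts nor ends at $\boldsymbol 0$. At most three switching sweeps are not proper.

Condition on the point $\boldsymbol w$, with support $S$, at the start of a sweep other than the first. Let $p$ be the probability that this sweep is proper, and let $D$ be the expected decrease over this sweep and the next one. We show that $D\ge\alpha\nu^2p/(4N^2)$. The theorem follows by summation, because the expectations of $D$ add up to at most $2\mathcal L(\boldsymbol w^0)$. We may assume $S\neq\emptyset$.

1. **Every other nonzero block feels a switch.** After the first sweep, a switch of block $n$ is a jump of norm larger than $\tau$. It changes each $\boldsymbol g_m$, $m\ne n$, by at least $\nu\tau$ in norm. By (2), if block $m$ is nonzero, then updating it just before or just after $n$ gains at least $\alpha\nu^2/4$ in one of the two cases.

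2. **Suppose that some $n\notin S$ has $\|\boldsymbol z_n(\boldsymbol w)\|>\tau$.** Fix $m\in S$. Each of the prefixes $(m,n)$ and $(n,m)$ has probability at least $N^{-2}$, so step 1 proves the claim. From now on we assume that there is no such block.

3. **Permutations in which a block of $S$ follows the first switch.** Let these proper permutations have probability $p_1$. Moving such a block just before or just after the switching block gives a permutation that gains at least $\alpha\nu^2/4$. Each image has at most $N^2$ preimages. So the current sweep gains at least $\alpha\nu^2p_1/(4N^2)$ on average.

4. **The other proper permutations.** Here only blocks outside $S$ follow the first switching block $n$. Rotate them to the front, where their updates do nothing. The rotated sweep ends with the same switch, and each image has at most $N$ preimages.

   Let $m$ be the last visited block of $S\setminus\{n\}$, which exists because the sweep is proper. Then $\boldsymbol g_m=\boldsymbol 0$ just before the switch, so $\|\boldsymbol g_m\|\ge\nu\tau$ at the end of the rotated sweep. The next sweep starts with $m$ with probability $1/N$. It therefore gains at least $\alpha\nu^2(p-p_1)/N^2$ on average.

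Adding the bounds of steps 3 and 4 proves the claim. ∎

## 5. Extension to all matrices and block sizes

### 5.1. Redrawing the permutation

In general, all the blocks disturbed by a switch may already have been visited in the current sweep. Algorithm 1 makes them available again. It has the same updates and fixed points as GHTA, and it coincides with GHTA until a switch gains less than a tolerance $\delta$.

> **Algorithm 1** GHTA with redrawing (GHTA-R)
>
> Input: $\boldsymbol A$, $\boldsymbol y$, $\alpha$, $\boldsymbol w^0$, $\delta\in(0,\infty]$.
>
> For $k=1,2,\dots$
> - Draw a uniform permutation and update the blocks in this order.
> - If a switch decreases $\mathcal L$ by less than $\delta$, end the sweep immediately after this switch.

**Theorem 6.** *For any $\boldsymbol A$, $\boldsymbol y$, $\alpha$ and $\boldsymbol w^0$ such that $\gamma>0$, GHTA-R satisfies*
$$\mathbb EJ\le N+\frac\Lambda\delta+\frac{288\,N^2M\Lambda^2}{\mu^2\alpha\gamma^2}.$$

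**Proof.** We discard the sweeps whose first switch gains at least $\delta$, and those whose first switch is the first update ever made to that block. There are at most $\Lambda/\delta+N$ of them. Every other switching sweep ends at its first switch, and Theorem 2 applies to this switch. Let $I_k$ indicate that sweep $k$ is of this kind.

Let $D_k$ be the decrease during sweep $k$. Let $G_k$ be the maximum of $\|\boldsymbol g_m(\boldsymbol w^{k-1})\|^2$ over $m\in S(\boldsymbol w^{k-1})$, with $G_k=0$ for an empty support. We claim that
$$\varepsilon^2I_k\le N(G_k+D_k)+G_{k+1}. \tag{3}$$
Suppose that $I_k=1$, and let the switch lead from $\boldsymbol v$ to $\boldsymbol w^k$. By Theorem 2, either $D_k>\varepsilon^2$, or $G_{k+1}>\varepsilon^2$, or $\|\boldsymbol g_m(\boldsymbol v)\|>\varepsilon$ for some $m\in S(\boldsymbol w^{k-1})$. In the last case, $\boldsymbol v$ is obtained from $\boldsymbol w^{k-1}$ by at most $N-1$ steps $\boldsymbol h_l$, with $\sum_l\|\boldsymbol h_l\|^2\le D_k$. Hence
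$$\varepsilon<\sqrt{G_k}+\sum_l\|\boldsymbol h_l\|\le\sqrt{N(G_k+D_k)},$$
which proves (3).

The first block of each sweep is uniform, so (2) gives $\mathbb EG_k\le N\,\mathbb ED_k$. Since $\sum_kD_k\le\Lambda$, summing (3) yields
$$\varepsilon^2\,\mathbb E\sum_kI_k\le(N^2+2N)\Lambda\le2N^2\Lambda.$$
It remains to substitute $\varepsilon^2=\gamma^2\alpha\mu^2/(144M\Lambda)$. ∎

### 5.2. Random penalty and Gaussian noise

We fix any matrix $\boldsymbol A$ and consider two models.

- **(R)** The observation $\boldsymbol y$ is arbitrary and fixed, and $\tau$ has a density bounded by $\phi$.
- **(G)** The penalty is fixed, and $\boldsymbol y$ is Gaussian with arbitrary mean and covariance $\sigma^2\boldsymbol I$. This includes the observation model of [1]. Here we put $\phi=d^{3/2}/\sigma+1/\tau$.

**Theorem 7.** *Fix $\Lambda>0$, $\mu\in(0,1]$ and $\eta\in(0,1)$, and let $\Gamma=\phi\Lambda/(\eta\mu\tau)$. In either model, the following holds with probability at least $1-\eta$. For every $\boldsymbol w^0$ such that (1) holds, even one that depends on $\boldsymbol y$ and $\alpha$, GHTA-R satisfies*
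$$\mathbb EJ\le N+\Lambda/\delta+4608\,\Gamma^2N^4M^{2d-1}. \tag{4}$$
*If moreover the visited submatrices are injective, then*
$$\mathbb Ek_0\le c_0\,\mu^{-2}N^2(N+\log_+\Gamma)\,\mathbb EJ. \tag{5}$$
*Here $c_0$ is an absolute constant, and expectations are over the permutations.*

**Proof.**

1. **Each critical radius satisfies $\mathbb P(|\theta_{n,T}-\tau|<t)\le2\phi t$.** This is immediate in model (R). In model (G) it is trivial for $t>\tau$, so let $t\le\tau$.

   We have $\theta_{n,T}=f(\boldsymbol A_n^T\boldsymbol y)$, where $f$ is the distance to a fixed compact convex set and $\boldsymbol A_n^T\boldsymbol y$ has covariance $\sigma^2\boldsymbol I$. Where $|f-\tau|<t$, the function $f$ is positive and has a unit gradient. So $\pm\partial_if\ge d^{-1/2}$ for some coordinate $i$ and some sign. By convexity, each of these at most $2d$ regions meets every line in direction $i$ in a set of diameter at most $2t\sqrt d$. The probability is thus at most $4td^{3/2}/(\sigma\sqrt{2\pi})\le2\phi t$.

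2. **Proof of (4).** A union bound gives $\gamma\ge\eta/(4\phi NM^{d-1})$ outside an event of probability at most $\eta/2$. Theorem 6 then gives (4).

3. **The margin $\gamma_0$ is at worst exponentially small.** It is a minimum of at most $N2^N$ terms. In model (R), $\gamma_0\ge\eta/(4\phi N2^N)$ outside an event of probability at most $\eta/2$.

   In model (G), write $\boldsymbol z_n(\boldsymbol w^S)=\boldsymbol Z\boldsymbol y$ with a fixed matrix $\boldsymbol Z$. Suppose that $\|\boldsymbol y\|^2\le\Lambda$ and $\big|\|\boldsymbol Z\boldsymbol y\|-\tau\big|<t\le\tau/2$. Then $\|\boldsymbol Z\|\ge\tau/(2\sqrt\Lambda)$, and $\|\boldsymbol Z\boldsymbol y\|^2$ lies in an interval of length $4t\tau$. In a basis of right singular vectors, condition on all coordinates of $\boldsymbol y$ except the leading one. That coordinate must lie in a set of measure at most $4\sqrt{t\tau}/\|\boldsymbol Z\|$. This has probability at most $4\phi\sqrt{t\Lambda/\tau}$. So, outside an event of probability at most $\eta/2$, condition (1) implies
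$$\gamma_0\ge\tau\Big(\frac{\eta}{8N2^N\phi\sqrt\Lambda}\Big)^2.$$

4. **Proof of (5).** By step 3, $2\sqrt\Lambda/(\mu\gamma_0)$ is at most $8N2^N\Gamma$ in model (R), and at most $2(8N2^N)^2\Gamma^3$ in model (G). We conclude with Theorem 3(b). ∎

For fixed $d$, and $\Gamma$, $1/\mu$, $\Lambda/\delta$ polynomial in $N$, both (4) and (5) are $N^{2d+O(1)}$. Together with Theorem 3(a), inequality (5) gives a linear convergence guarantee for the whole run.

## 6. Lower bounds

**Theorem 8.** *There are instances, with the spectrum of $\boldsymbol A^T\boldsymbol A$ in $[1/4,2]$ and $\Lambda=O(N)$, on which the following bounds hold for an arbitrary order.*

*(a) Fix an integer $h\ge1$. For infinitely many $N$, there is an instance with $d=2$, $\alpha=1$, $\boldsymbol w^0=\boldsymbol 0$ and $\nu^2=\Theta(N^{-h-11})$ such that $J\ge\nu^{-2}N^{-11}$.*

*(b) Fix $d\ge8$. For infinitely many $N$, there are $\boldsymbol A$, $\boldsymbol y$ and an interval $I\subset[1,2]$ of length at least $N^{-6}$ such that, for every $\alpha\in I$, some starting point gives $k_0\ge J=\Omega(N^{2d-14})$.*

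*The implied constants depend only on $h$ in (a), and only on $d$ in (b).*

By (a), the power of $\nu$ in Theorem 5 cannot be lowered, even at the price of a polynomial factor in $N$ and $\Lambda/\alpha$. In (b), drawing $\alpha$ uniformly in $I$ gives $\phi=O(N^6)$. With $\eta=1/2$ and $\delta=\infty$, bound (4) is then $O(N^{2d+17})$. The best possible exponent is therefore $2d+O(1)$.

Both instances imitate a threshold network. For $q=3$, the network below is essentially that of Michel and Scott [10], who simplified a construction of Monien and Tscheuschner [11]. We let $q$ grow, so that the number of flips is comparable to the range of the weights. Tuning small gains with auxiliary variables also appears in [10, Section 3]. Our tuning uses the extra dimensions of a block.

**Proof.** Let $q$ be a large odd integer and $B=2q+2$. All asymptotic notation refers to $q\to\infty$ with the depth $h$ fixed.

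**1. The network.** Level $0$ consists of one unit $\mathsf t^0$, which is also its *head*. For $1\le i\le h$, level $i$ is a path $\mathsf a_1^i,\mathsf b_1^i,\dots,\mathsf a_q^i,\mathsf b_q^i,\mathsf t^i$ with head $\mathsf a_1^i$. The nonzero symmetric weights $C_{uv}$ are:

- $2(q+1-j)B^{i-1}$ on both path edges at $\mathsf b_j^i$;
- $(-1)^{j-1}B^{i-1}$ between $\mathsf a_j^i$ and the head of level $i-1$;
- $(-1)^{j-1}B^{i-2}$ between $\mathsf b_j^i$ and $\mathsf t^{i-1}$.

The bias $\beta_u$ is $B^h$ at the head of level $h$, and zero elsewhere. For signs $s_u=\pm1$, the field at $u$ is $\Phi_u=\beta_u+\sum_vC_{uv}s_v$. The unit is *unstable* if $s_u\Phi_u<0$. At level $i$,
$$|\beta_u|+\sum_v|C_{uv}|\le B^{i+1}. \tag{6}$$

**2. From the all-minus state, there is a unique sequence of flips of unstable units, and it flips $\mathsf t^0$ exactly $q^h$ times.** Suppose that each path consists of a prefix of one sign and a suffix of the other. Since $q$ is odd, the alternating sums of the $\mathsf a$-signs and of the $\mathsf b$-signs of a level are both $\pm1$. So the head of level $i$ receives a *drive* $\pm B^i$ from the $\mathsf a$-units above it or from the bias. Likewise, $\mathsf t^i$ receives at most $B^{i-1}$ in modulus from the $\mathsf b$-units above it.

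Comparing weights, the field of a head has the sign of its drive. The field of any other $\mathsf a$- or $\mathsf t$-unit has the sign of its predecessor. The field of $\mathsf b_j^i$ has the sign of its path neighbors when they agree, and the sign of $(-1)^{j-1}s_{\mathsf t^{i-1}}$ otherwise. In all cases,
$$|\Phi_u|\ge B^{i-2}\quad\text{at level }i. \tag{7}$$

Suppose now that levels $0,\dots,i$ all have sign $-s$. If the drive of level $i$ has sign $-s$, these levels are stable. If it has sign $s$, we show by induction that they have exactly one unstable unit at each stage until they all reach $s$, and that $\mathsf t^i$ flips last. This is clear for $i=0$.

For $i\ge1$, the unit $\mathsf a_1^i$ flips first. After $\mathsf a_j^i$ flips, the drive of level $i-1$ reverses and takes the sign $(-1)^{j-1}s$. The lower levels then perform their unique sequence. Level $i$ stays stable until the last flip of that sequence, which is that of $\mathsf t^{i-1}$. Then $\mathsf b_j^i$ flips, followed by its successor. Since $q$ is odd, the lower levels end at $s$.

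The prefix structure is preserved, and level $i-1$ is traversed $q$ times per traversal of level $i$. This proves the claim.

**3. A criterion for imitating the network.** We specify an instance by a positive definite matrix $\boldsymbol G=\boldsymbol A^T\boldsymbol A$ with identity diagonal blocks, and a vector $\boldsymbol f=\boldsymbol A^T\boldsymbol y$. One can take $\boldsymbol A=\boldsymbol G^{1/2}$ and $\boldsymbol y=\boldsymbol G^{-1/2}\boldsymbol f$. Then $\boldsymbol z_n=\boldsymbol f_n-\sum_{m\ne n}\boldsymbol G_{nm}\boldsymbol w_m$. Unspecified entries are zero.

Each unit $u$ is a block $(x_u,\boldsymbol x_u')$ with scalar $x_u$, and is initially zero. We set $s_u=1$ exactly when this block is nonzero. Let $\kappa=B^{-h-6}$. The Gram entry between $x_u$ and $x_v$ is $-2\kappa C_{uv}$, and the entry of $\boldsymbol f$ at $x_u$ is $1+\kappa\beta_u-\kappa\sum_vC_{uv}$. These terms contribute $1+\kappa\psi_u$ to the first coordinate $z_{u,1}$ of $\boldsymbol z_u$, where
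$$\psi_u=\beta_u+\sum_vC_{uv}(2x_v-1).$$

Assume that the signs belong to the sequence of step 2, and that every nonzero unit satisfies $|x_v-1|\le B^{-4}$. By (6), $|\psi_u-\Phi_u|\le2B^{i-3}\le B^{i-2}/4$ at level $i$. By (7), $\psi_u$ has the sign of $\Phi_u$, and
$$\tfrac34B^{-h-8}\le\kappa|\psi_u|\le2B^{-5}.$$
It is thus enough to check that
$$z_{u,1}=1+\kappa\psi_u+o(B^{-4}),\qquad\operatorname{sign}(\|\boldsymbol z_u\|^2-\alpha)=\operatorname{sign}\big(\kappa\psi_u+O(q^{-h-9})\big). \tag{8}$$
Indeed, for large $q$, (8) preserves our assumptions, and an updated unit switches exactly when it is unstable. No sweep is quiet before the sequence ends, and $\mathsf t^0$ switches at most once per sweep. Hence $J\ge q^h$.

**4. Proof of (a).** The blocks are the $N=h(2q+1)+1$ units, with scalar $x'_u$. Let $\nu^2=q^{-h-11}$, and let $\boldsymbol R$ be the plane rotation by $\pi/2$. Order the units, and for $u<v$ set
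$$\boldsymbol G_{uv}=\boldsymbol G_{vu}^T=-2\kappa C_{uv}\boldsymbol I+\nu\boldsymbol R.$$
Both singular values of this matrix equal $(4\kappa^2C_{uv}^2+\nu^2)^{1/2}$, so the minimal coherence is $\nu$. Also $\|\boldsymbol G-\boldsymbol I\|=o(1)$ and $\|\boldsymbol y\|^2=O(N)$.

The bounds $|x'_v|\le4N\nu$ persist, because they imply $|z_{u,2}|\le8B^{-5}N\nu+2N\nu$. Consequently $z_{u,1}=1+\kappa\psi_u+O(N^2\nu^2)$, and
$$\|\boldsymbol z_u\|^2-1=\kappa\psi_u(2+\kappa\psi_u)+O(N^2\nu^2).$$
Since $N^2\nu^2=O(q^{-h-9})$, condition (8) holds. Thus $J\ge q^h\ge\nu^{-2}N^{-11}$.

**5. The instance for (b).** Let $p=d-2$, $h=2p-10$, $\rho=q^{-2}$ and $\vartheta=q^{-p}$. Each $\boldsymbol x'_u$ lies in $\mathbb R^{p+1}$, with basis $\boldsymbol e_0,\dots,\boldsymbol e_p$. The corresponding part of $\boldsymbol f$ is $\rho\boldsymbol e_0$.

We add *latches*, which will store the digits of $\alpha$. A latch consists of a block with two coordinates, called *value* and *hold*, and of a scalar companion block. The hold and the companion have Gram entry $-1/2$, and their entries in $\boldsymbol f$ are $3/4$. Let $\alpha\in[1,2]$.

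- A latch is *on* when the hold and the companion equal $3/2$. It then stays on.
- A latch is *off* when both blocks vanish. It stays off while the value coordinate of $\boldsymbol z$ has modulus at most $3/5$, because $9/16+9/25<1$.

There is a *coarse* latch for each pair $(i,j)$ with $1\le i\le p$ and $0\le j<q$. Let $t_{ij}=(\rho jq^{-i})^{1/2}$, and let $\boldsymbol c_{ij}$ be the normalization of $\boldsymbol e_i+t_{ij}\boldsymbol e_0$. The value of this latch has

- entry $\boldsymbol c_{ij}^T\boldsymbol e_0$ in $\boldsymbol f$;
- Gram vector $\rho\boldsymbol c_{ij}$ with each $\boldsymbol x'_u$;
- Gram entry $\boldsymbol c_{ij}^T\boldsymbol c_{i'j'}$ with the value of latch $(i',j')$, for $i'\ne i$.

There is a *fine* latch for each $1\le l\le\lceil\log_2(1/\vartheta)\rceil$. Its value has entry $1/2$ in $\boldsymbol f$, and Gram entry $2^{1-l}\vartheta$ with each $x_u$.

Both $N$ and $M$ are $\Theta(q)$. Apart from the entries $-1/2$, all off-diagonal entries of $\boldsymbol G$ have modulus at most $\rho$. So the spectrum of $\boldsymbol G$ lies in $[1/2-o(1),3/2+o(1)]$.

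**6. The starting point.** Let $I$ be the set of penalties $\alpha=1+\rho^2/(1+\rho\omega)$ with $\omega\in[0,1]$. Its length is $\rho^3/(1+\rho)\ge N^{-6}$. Given $\alpha\in I$, choose digits $j_i$ such that $\omega'=\sum_ij_iq^{-i}$ lies in $[\omega-\vartheta,\omega]$.

Let $\sum_i\xi_i\boldsymbol c_{ij_i}$ be the orthogonal projection of $\boldsymbol e_0$ on the span of the chosen vectors. Its $\boldsymbol e_i$-coordinate shows that $|\xi_i|\le2$. Put $\boldsymbol\zeta=\rho(\boldsymbol e_0-\sum_i\xi_i\boldsymbol c_{ij_i})$. The orthogonal complement of that span is generated by $\boldsymbol e_0-\sum_it_{ij_i}\boldsymbol e_i$. Therefore
$$\boldsymbol c_{ij_i}^T\boldsymbol\zeta=0\ \text{ for all }i,\qquad\|\boldsymbol\zeta\|^2=\frac{\rho^2}{1+\rho\omega'}. \tag{9}$$
It follows that $\chi=(\alpha-\|\boldsymbol\zeta\|^2)^{1/2}$ lies in $[1-\vartheta,1]$. A binary expansion gives a set $E$ of fine latches such that
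$$\Big|1-\vartheta\sum_{l\in E}2^{-l}-\chi\Big|\le\vartheta^2.$$
We turn on the latches $(i,j_i)$ with values $\xi_i$, and the latches of $E$ with value $1/2$. All other blocks start at zero. Then (1) holds with $\Lambda=O(N)$.

**7. Proof of (b).** We check that the following properties persist, along with those of step 3:

- every latch keeps its status;
- the coarse latches that are on keep the values $\xi_i$;
- the fine latches that are on have values within $2N\vartheta$ of $1/2$;
- every nonzero unit has $\boldsymbol x'_u=\boldsymbol\zeta$.

By (9), the value coordinate of $\boldsymbol z$ for the latch $(i,j_i)$ is exactly $\xi_i$, whichever units are nonzero. For any other coarse latch it is $O(\sqrt\rho)$. For a fine latch it is $1/2-2^{1-l}\vartheta\sum_ux_u$. This settles the first three properties.

For a unit, the last $p+1$ coordinates of $\boldsymbol z_u$ equal $\boldsymbol\zeta$, which settles the fourth. Moreover,
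$$z_{u,1}=\chi+\kappa\psi_u+O(q\vartheta^2),\qquad\|\boldsymbol z_u\|^2-\alpha=z_{u,1}^2-\chi^2.$$
Here $q\vartheta^2=q^{-h-9}$ and $|\chi-1|\le q^{-6}$. So (8) holds, and $J\ge q^h=q^{2d-14}$. ∎

## 7. Conclusion

We have replaced the asymptotic convergence guarantee for group hard thresholding by explicit bounds. GHTA converges without a rank assumption, and the number of its switching sweeps scales at worst like $\nu^{-2}$. With redrawing, the bound $N^{2d+O(1)}$ holds with no assumption on the angles between blocks. For a random penalty, no update order can improve this exponent by more than an additive constant.

Three questions are not settled here. The first is whether a bound like (4) holds without redrawing. The second is whether Theorem 8(b) holds from $\boldsymbol w^0=\boldsymbol 0$, since our starting point depends on $\alpha$, as Theorem 7 allows. The third is whether the exponent $2d$ is also optimal under Gaussian noise.
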